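# Comparison of Discriminatory Processor Sharing Policies with General Job Size Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Discriminatory Processor Sharing (DPS), a vector of weights determines how one server is divided among several classes of jobs. For exponential job sizes with sufficiently different means, Osipova proved that the expected sojourn time does not increase when the weights move towards the optimal strict priority. We study this comparison for general job sizes with finite means, Poisson arrivals, any number of classes and any load below one.

For arbitrary distributions we prove that the expected unfinished work of a class is nondecreasing in the weight of every other class. Also, moving the weights towards priority in the order of the classes does not increase the expected unfinished work of the first $n$ classes, for any $n$. The same holds for the expected sojourn time of the system if consecutive classes are separated by an exponential distribution in the likelihood ratio order. If all job sizes have increasing mean residual life, separation in the hazard rate order is enough, and every expected conditional sojourn time is monotone in every weight. An example shows that these last two statements fail for general distributions.

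**Key-words:** Discriminatory Processor Sharing, general service times, monotonicity, branching process.

## 1 Introduction

Discriminatory Processor Sharing goes back to Kleinrock [10]. Each of $M$ classes has a weight $g_k>0$, and all jobs in the system are served at once, at rates proportional to their weights. Equal weights give Processor Sharing (PS), and widely different weights approximate strict priority. The model describes, for example, bandwidth sharing between heterogeneous TCP flows and weighted round-robin scheduling; see the survey [1]. To select the weights, one needs to know in which direction the performance moves when a weight is changed.

Fayolle et al. [5] characterized the expected conditional sojourn times by integro-differential equations, and obtained a linear system for exponential job sizes. Grishechkin [6] related the queue to a branching process. Avrachenkov et al. [2] proved that the expected sojourn times are finite whenever the load is below one, and gave a conservation law.

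For exponential job sizes, Kim and Kim [9] showed that DPS improves on PS if classes with smaller means have larger weights. They conjectured that the improvement is monotone as the weights approach the $c\mu$-rule. Osipova [12] proved this when the means are sufficiently different. Verloop, Ayesta and Borst [13] proved it for two exponential classes without that restriction, by comparing sample paths. For phase-type job sizes, Verloop, Ayesta and Núñez-Queija [14] obtained monotonicity in the heavy-traffic limit. For general job sizes, Izagirre et al. [8] constructed an approximation of the expected conditional sojourn time and showed that the approximation decreases with the relative priority of the job.

In the present paper we prove exact comparisons for non-exponential job sizes, at every stable load and for any number of classes. The comparison of unfinished work needs only finite means. The comparison of sojourn times needs an ordering of the distributions, which in the exponential case is just the ordering of the means. The proof uses the representation of [6] to write the expected conditional sojourn time in terms of a renewal measure. Its main step consists of two inequalities for this measure, which hold even when the renewal density is not monotone.

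Section 2 describes the model and the known comparison. Section 3 states and proves the results. Section 4 gives two examples which show why the sojourn time comparison needs assumptions. The two inequalities are proved in the Appendix.

## 2 Previous results and problem formulation

Jobs of class $k=1,\dots,M$ arrive according to a Poisson process with rate $\lambda_k>0$. Their sizes are distributed as $S_k>0$, with distribution function $F_k$ and tail $\overline F_k=1-F_k$. All arrival processes and sizes are independent. Put $\lambda=\sum_k\lambda_k$ and $\rho_k=\lambda_k\mathbb E S_k$. We always assume $\rho=\sum_k\rho_k<1$. If $N_j$ jobs of class $j$ are present, each class $k$ job is served at rate $g_k/\sum_jg_jN_j$. Multiplying all weights by one constant does not change the policy.

Let $T_k(x)$ be the stationary expected time that a class $k$ job needs to attain service $x$. This is also the expected sojourn time of a class $k$ job of size $x$. The expected sojourn times of class $k$ and of the system are
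$$\overline T_k=\mathbb E\,T_k(S_k),\qquad \overline T^{DPS}=\sum_k\frac{\lambda_k}{\lambda}\overline T_k .$$
Let $V_k$ be the expected unfinished work of class $k$. The relation between job averages and time averages [4] gives
$$V_k=\lambda_k\,\mathbb E\int_0^{S_k}T_k(x)\,dx. \tag{1}$$
If all second moments are finite, the conservation law (see [2]) states that
$$\sum_kV_k=\frac{\sum_k\lambda_k\mathbb E S_k^2}{2(1-\rho)}\quad\text{for all weights.} \tag{2}$$

We compare positive weight vectors $\alpha$ and $\beta$ such that
$$\frac{\alpha_{i+1}}{\alpha_i}\le\frac{\beta_{i+1}}{\beta_i},\qquad i=1,\dots,M-1. \tag{3}$$
Thus $\alpha$ is closer than $\beta$ to strict priority in the order $1,\dots,M$. The main theorem of [12] states that (3) implies $\overline T^{DPS}(\alpha)\le\overline T^{DPS}(\beta)$ under three assumptions: the sizes are exponential with rates $\mu_1\ge\dots\ge\mu_M$, both weight vectors are nonincreasing, and
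$$\mu_{i+1}/\mu_i\le1-\rho,\qquad i=1,\dots,M-1. \tag{4}$$
The proof is based on the linear system of [5],
$$\overline T_k=\frac1{\mu_k}+\sum_j\frac{\lambda_jg_j(\overline T_k+\overline T_j)}{\mu_jg_j+\mu_kg_k}, \tag{5}$$
which is specific to exponential sizes. Our problem is to find what (3) implies for other distributions.

We say that $S_k$ has *increasing mean residual life* (IMRL) if $\mathbb E[S_k-x\mid S_k>x]$ is nondecreasing on $[0,\infty)$. Equivalently, $\int_x^\infty\overline F_k$ is log-convex. This includes all distributions with decreasing hazard rate, such as the hyperexponential ones.

## 3 Unfinished work and expected sojourn time monotonicity

**Theorem 1.** *Let $\rho<1$, and let $\alpha,\beta$ satisfy (3).*

*(a) For arbitrary job size distributions and every $n=1,\dots,M$,*
$$\sum_{k=1}^nV_k(\alpha)\le\sum_{k=1}^nV_k(\beta).$$
*The two sides are finite exactly when $S_1,\dots,S_n$ have finite second moments.*

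*(b) We have*
$$\overline T^{DPS}(\alpha)\le\overline T^{DPS}(\beta)$$
*if there exist $\kappa_1,\dots,\kappa_{M-1}>0$ for which one of the following conditions holds.*

- **(L)** *Each $F_k$ has a density $f_k$. For every $i$, the function $e^{\kappa_ix}f_k(x)$ is nonincreasing on $(0,\infty)$ for $k\le i$ and nondecreasing for $k>i$.*
- **(H)** *Each $S_k$ is IMRL. For every $i$, the function $e^{\kappa_ix}\overline F_k(x)$ is nonincreasing on $(0,\infty)$ for $k\le i$ and nondecreasing for $k>i$.*

**Remark 2.** The conditions place an exponential distribution between consecutive classes, in the likelihood ratio order for (L) and in the hazard rate order for (H). For smooth positive densities, (L) holds if
$$\kappa_k\le-f_k'/f_k\le\kappa_{k-1},\qquad\text{where }\kappa_0=\infty,\ \kappa_M=-\infty .$$
For instance, the last class may be Erlang, lognormal, or Pareto with infinite variance, if $\kappa_{M-1}$ is large enough. For exponential sizes with $\mu_1\ge\dots\ge\mu_M$, both conditions hold with $\kappa_i=\mu_i$. So Theorem 1 contains the theorem of [12] without restriction (4), as conjectured in [9]. The weights need not be ordered.

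**Remark 3.** Part (b) also holds for the holding cost $\sum_kc_k\lambda_k\overline T_k$ with $c_k>0$, if $\kappa_i$ is replaced by $\kappa_i/c_k$ in the condition on class $k$. The proof is the same.

We derive Theorem 1 from the following result on individual classes.

**Theorem 4.** *Let $\rho<1$, $j\ne k$ and $x>0$.*

*(a) For arbitrary job size distributions, $\int_0^xT_k(y)\,dy$ is nondecreasing in $g_j$. Hence so is $V_k$, and so is $\overline T_k$ if $F_k$ has a nonincreasing density.*

*(b) If all job sizes are IMRL, then $T_k(x)$ is nondecreasing in $g_j$.*

*Under the same assumptions, these quantities are nonincreasing in $g_k$.*

We first introduce some notation and prove several lemmas. Integrable functions are identified with the measures of which they are densities. For a measure $\zeta$ on $\mathbb R$, let $\check\zeta$ be its reflection and $\hat\zeta(\omega)=\int e^{\mathrm i\omega t}\zeta(dt)$. Let $\Delta_\ell(t)=(\ell-|t|)_+$, and define
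$$p(t)=\sum_j\lambda_jg_j\overline F_j(g_jt)\,\mathbf 1_{\{t\ge0\}},\qquad \sigma(t)=\sum_j\lambda_jg_j^2\,\mathbb E\,\Delta_{S_j/g_j}(t),$$
$$U=\sum_{n\ge0}p^{*n},\qquad W(t)=U[0,t],\qquad C=U*\check U .$$
The function $p$ is nonincreasing on $[0,\infty)$ and has integral $\rho$. The measure $U$ has mass $1/(1-\rho)$. It consists of a unit atom at $0$ and the bounded right-continuous density $u=p*U$. The measure $C$ is symmetric and consists of a unit atom at $0$ and the density
$$c(t)=\int u(|t|+y)\,U(dy).$$
Let $H$ be the odd function with $H(t)=\frac12C[-t,t]$ for $t>0$.

**Lemma 5.** *For arbitrary job size distributions,*
$$T_k(x)=\int_0^{x/g_k}\bigl[g_kW(t)+(\sigma*C)(t)\bigr]\,dt. \tag{6}$$

*Proof.* We use the time change of [6]. During a busy period, run a virtual clock at speed $1/G$, where $G=\sum_jg_jN_j$. Real time is the integral of $G$ over virtual time. Declare each arrival to be a child of one of the jobs present, chosen with probability proportional to its weight.

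Call $\theta=(j,s)$ the type of a class $j$ job of size $s$, and put $\Lambda(d\theta)=\lambda_jF_j(ds)$. At virtual age $a$ this job contributes
$$h_\theta(a)=g_j\mathbf 1_{\{0\le a<s/g_j\}}$$
to $G$. Its children form a Poisson process with intensity $h_\theta(a)\,da\,\Lambda(d\theta')$, independently of the other jobs. So the busy period is a branching process with mean total size $1/(1-\rho)$. We have
$$\int h_\theta(t)\,\Lambda(d\theta)=p(t),\qquad \iint h_\theta(a)h_\theta(a+t)\,da\,\Lambda(d\theta)=\sigma(t).$$
Summing over generations, the expected total weight of a type $\theta$ job and its descendants at age $a$ is $(h_\theta*U)(a)$.

A stationary job average is the expected sum over a busy period, multiplied by $1-\rho$. Apply the Mecke formula for Poisson processes along the line of ancestors of a tagged job. This gives the following description. The job has $n$ ancestors with probability $(1-\rho)\rho^n$. For each ancestor, record its type and its age at the birth of the next member of the line. Given $n$, these pairs are independent with law $\rho^{-1}h_\theta(a)\,da\,\Lambda(d\theta)$. The line is independent of the type of the tagged job. In addition, the tagged job and each ancestor have independent offspring with the ordinary law.

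Consider virtual time $t$ after the arrival of the tagged class $k$ job, while it is still present. This job and its descendants have expected weight $g_kW(t)$. The $i$-th ancestor, counted backwards, exists with probability $\rho^i$. Together with its ordinary descendants it contributes
$$\int p^{*(i-1)}(ds)\iint h_\theta(a)\,(h_\theta*U)(a+s+t)\,da\,\Lambda(d\theta)=\int(\sigma*U)(s+t)\,p^{*(i-1)}(ds).$$
The sum over $i\ge1$ is $(\sigma*C)(t)$. The job attains service $x$ at virtual age $x/g_k$, which gives (6). ∎

The term $\sigma*C$ has the form of a covariance for a self-exciting process, as in Hawkes [7]. We use (6) as the definition of $T_k(x)$ beyond the support of $F_k$. Since $\sigma\le\sum_j\rho_jg_j$, there is a constant $K$ such that
$$x\le T_k(x)\le Kx. \tag{7}$$

The next lemma collects known facts. Part (a) comes from the theory of scale functions; see [11, Chapter 8].

**Lemma 6.** *(a) The function $\log W$ is concave on $[0,\infty)$, and $W(t)/t$ is nonincreasing on $(0,\infty)$. Hence $r(t)=u(t)/W(t)$ and $u(t)/t$ are nonincreasing, and $r(t)\le1/t$.*

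*(b) If all job sizes are IMRL, then $u$ and $c$ are nonincreasing on $(0,\infty)$.*

*Proof.* (a) Let $X_t=t-Y_t$, where $Y$ is a compound Poisson process whose jumps larger than $y$ occur at rate $p(y)$. Then $X$ has no upward jumps and has mean drift $1-\rho>0$. By the Pollaczek–Khinchine formula, $x+X$ stays nonnegative with probability $(1-\rho)W(x)$. By the strong Markov property, for $0\le x\le y$ the process $x+X$ reaches $y$ before becoming negative with probability $W(x)/W(y)$.

Thus $W(x)/W(x+h)$ is the probability that $X$ reaches $h$ before going below $-x$. It is nondecreasing in $x$, so $\log W$ is concave. Next, stop the submartingale $(x+X)_+$ when $x+X$ reaches $y$ or becomes negative. This gives $x\le yW(x)/W(y)$.

(b) Brown [3] proved that a renewal function is concave if the interarrival distribution has a log-convex tail. The probability density $p(t)+(1-\rho)\varepsilon e^{-\varepsilon t}$ on $[0,\infty)$ has the tail
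$$\sum_j\lambda_j\int_{g_jt}^\infty\overline F_j+(1-\rho)e^{-\varepsilon t},$$
which is a sum of log-convex functions and hence log-convex. As $\varepsilon\to0$, its renewal function, including the renewal at $0$, converges pointwise to $W$. So $W$ is concave, and the statement follows. ∎

For general distributions neither $u$ nor $c$ need be monotone. The next two lemmas replace this monotonicity. Their proofs are in the Appendix.

**Lemma 7.** *For arbitrary job size distributions, $H(t)/t$ is nonincreasing on $(0,\infty)$.*

**Lemma 8.** *For arbitrary job size distributions, the measure $\nu=C*\check U$ has a nonincreasing density on $(0,\infty)$.*

We need both properties after convolution with triangular functions.

**Lemma 9.** *For every $\ell>0$, the function $(H*\Delta_\ell)(t)/t$ is nonincreasing on $(0,\infty)$.*

*Proof.* By Lemma 7 and boundedness of $H$, the ratio $H(t)/t$ decreases to zero. Hence $H$ is a positive mixture of the functions $\varphi(t)=t\mathbf 1_{\{|t|<b\}}$, $b>0$. It is enough to consider $\Gamma=\varphi*\Delta_\ell$. Almost everywhere,
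$$\Gamma''(t)=\varphi(t+\ell)+\varphi(t-\ell)-2\varphi(t).$$
Let $0<t<b$. If $t+\ell<b$, this expression is zero. Otherwise it equals $\varphi(t-\ell)-2t\le0$. For $t>b$ it equals $\varphi(t-\ell)$. So $\Gamma''\le0$ on $(0,\max(b,\ell))$, and $\Gamma''\ge0$ afterwards.

Therefore $t\Gamma'(t)-\Gamma(t)=\int_0^ts\Gamma''(s)\,ds$ starts at zero, is first nonincreasing and then nondecreasing. It vanishes for large $t$, because $\Gamma$ has compact support. Hence it is never positive. ∎

**Lemma 10.** *For all $\ell,L>0$, the function $\nu*\Delta_\ell*\Delta_L$ is nonincreasing on $[0,\infty)$.*

*Proof.* Let $\zeta$ be a finite measure with no atoms outside $0$. Suppose that it has a nonincreasing density on $(0,\infty)$ and that $\operatorname{Im}\hat\zeta(\omega)\le0$ for $\omega>0$. We show that $\zeta*\Delta_\ell$ is nonincreasing on $[0,\infty)$.

Fourier inversion gives, for $b>0$,
$$\zeta(0,b)-\zeta(-b,0)=\lim_{R\to\infty}\frac2\pi\int_0^R\frac{1-\cos\omega b}{\omega}\operatorname{Im}\hat\zeta(\omega)\,d\omega\le0 .$$
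Almost everywhere, $(\zeta*\Delta_\ell)'(t)=\zeta(t,t+\ell)-\zeta(t-\ell,t)$. For $t\ge\ell$ this is nonpositive because the density is nonincreasing. For $0<t<\ell$ it is nonpositive because
$$\zeta(t-\ell,t)\ge\zeta(0,\ell-t)+\zeta(0,t)\ge\zeta(2t,t+\ell)+\zeta(t,2t).$$

For $\omega>0$ we have
$$\operatorname{Im}\hat p(\omega)=\sum_j\lambda_jg_j\,\mathbb E\,\frac{1-\cos(\omega S_j/g_j)}{\omega}\ge0,\qquad \operatorname{Im}\hat\nu=-\frac{\operatorname{Im}\hat p}{|1-\hat p|^4}\le0 .$$
So, by Lemma 8, the argument applies to $\zeta=\nu$. Since $\hat\Delta_\ell\ge0$, it applies a second time to $\zeta=\nu*\Delta_\ell$, with $L$ in place of $\ell$. ∎

**Proof of Theorem 4.** The probability density $p/\rho$ is the mixture, with probabilities $\rho_n/\rho$, of the laws of $S_n^e/g_n$, where $S_n^e$ has density $\overline F_n/\mathbb ES_n$. It decreases stochastically when $g_j$ increases. Hence $W(t)$ is nondecreasing in $g_j$, and it remains to treat the term $\sigma*C$ in (6).

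Put $\ell=x/g_k$, which does not depend on $g_j$. Let $\phi=\Delta_\ell$ in case (a) and $\phi=\mathbf 1_{[-\ell,\ell]}$ in case (b). Up to the factor $g_k/2$ or $1/2$, respectively, the remaining term is
$$\int\phi\,(\sigma*C)\,dt=\sum_n\lambda_n\mathbb E\bigl[S_n^2\,Q(S_n/g_n,C)\bigr],\qquad Q(L,C)=\frac1{L^2}\int(\Delta_L*\phi)\,dC .$$
It is enough to show that $Q$ is nonincreasing in $L$ for fixed $C$, and nondecreasing in $g_j$ through $C$ for fixed $L$. In case (b) we use Lemma 6(b) and the classical fact that a convolution of symmetric unimodal functions is symmetric unimodal. They show that $C*\phi$ and $C*\phi*\Delta_L$ are nonincreasing on $[0,\infty)$.

*Dependence on $L$.* The function $\Gamma=H*\phi$ is the primitive of $C*\phi$ that vanishes at zero. So
$$Q(L,C)=\frac2{L^2}\int_0^L\Gamma(t)\,dt=2\int_0^1s\,\frac{\Gamma(Ls)}{Ls}\,ds .$$
This is nonincreasing in $L$, by Lemma 9 in case (a) and by concavity of $\Gamma$ on $[0,\infty)$ in case (b).

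*Dependence on $C$.* Put $\psi=\Delta_L*\phi$ and $\tau=S_j/g_j$. Then $\hat\psi$ is real and integrable, and
$$\int\psi\,dC=\frac1{2\pi}\int\hat\psi\,|\hat U|^2d\omega,\qquad \hat U=\frac1{1-\hat p}.$$
Moreover,
$$\frac{\partial|\hat U|^2}{\partial g_j}=2|\hat U|^2\operatorname{Re}\Bigl(\hat U\frac{\partial\hat p}{\partial g_j}\Bigr),\qquad \frac{\partial\hat p}{\partial g_j}=\lambda_j\,\mathbb E\int_0^\tau\bigl(e^{\mathrm i\omega t}-e^{\mathrm i\omega\tau}\bigr)dt .$$
The last expression is bounded by $2\rho_j/g_j$, and $|\hat U|\le1/(1-\rho)$. So we may differentiate under the integral, and we obtain
$$\frac{\partial}{\partial g_j}\int\psi\,dC=2\lambda_j\,\mathbb E\int_0^\tau\bigl[\Psi(t)-\Psi(\tau)\bigr]dt,$$
where
$$\Psi(t)=\int(\psi*C)(t+y)\,U(dy)=(\psi*\nu)(t).$$
The function $\Psi$ is nonincreasing on $[0,\infty)$. In case (a) this is Lemma 10, and in case (b) it follows from the monotonicity of $\psi*C$. Hence the derivative is nonnegative.

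This proves the statements on $\int_0^xT_k$ and $T_k(x)$. The statement on $V_k$ follows from (1). The statement on $\overline T_k$ follows because a nonincreasing density is a positive mixture of indicators of intervals $(0,x)$. Finally, increasing $g_k$ is equivalent to decreasing all other weights by a common factor. ∎

**Proof of Theorem 1.** By (3), the ratios $\alpha_k/\beta_k$ are nonincreasing in $k$. Up to a common factor, $\alpha$ is therefore obtained from $\beta$ in $M-1$ steps, where step $i$ multiplies the first $i$ weights by one factor, which is at least one. It is enough to treat a single step.

Let $d_k(x)$ be the value of $T_k(x)$ after step $i$ minus its value before, and let $D_k(x)=\int_0^xd_k$. The step is equivalent to decreasing the last $M-i$ weights. So Theorem 4(a) gives
$$D_k\le0\quad(k\le i),\qquad D_k\ge0\quad(k>i). \tag{8}$$
If all sizes are IMRL, the functions $d_k$ have the same signs, by Theorem 4(b).

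If $S_1,\dots,S_i$ have finite second moments, then
$$\sum_{k=1}^M\lambda_k\,\mathbb E D_k(S_k)\le0. \tag{9}$$
Indeed, replace every $S_k$ by $\min(S_k,b)$. For the truncated system the sum is zero, by (1) and (2). As $b\to\infty$, the truncated versions of $p$, $\sigma$ and $T_k$ increase to the original ones. The terms with $k\le i$ converge by (7) and dominated convergence. For $k>i$ the integrands are nonnegative by (8), applied to the truncated system. Fatou's lemma gives (9).

(a) The statement on finiteness follows from (1) and (7). So we may assume that $S_1,\dots,S_n$ have finite second moments. For $n\le i$ the inequality follows from (8). For $n>i$ we drop from (9) the nonnegative terms with $k>n$.

(b) Write $\kappa=\kappa_i$. We claim that, for every $k$ and $b>0$,
$$\int_{(0,b]}d_k\,dF_k\le\kappa\int_0^bd_k\overline F_k\,dx. \tag{10}$$
Under (H), the measure $dF_k-\kappa\overline F_k\,dx$ is nonnegative for $k\le i$ and nonpositive for $k>i$. The function $d_k$ has the opposite sign, which gives (10).

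Under (L), the identity $d(f_k-\kappa\overline F_k)=e^{-\kappa x}d(e^{\kappa x}f_k)$ shows that $f_k-\kappa\overline F_k$ is monotone. Its limit at infinity is zero, since $f_k$ is integrable. Thus it is nonnegative and nonincreasing for $k\le i$, and nonpositive and nondecreasing for $k>i$. In both cases $|f_k-\kappa\overline F_k|\mathbf 1_{(0,b)}$ is a positive mixture of indicators of intervals $(0,x)$. So (10) follows from (8).

The right side of (10) equals
$$\kappa\,\mathbb E\bigl[D_k(S_k);\,S_k\le b\bigr]+\kappa D_k(b)\overline F_k(b).$$
For $k\le i$, either condition gives $\overline F_k(b)\le e^{-\kappa b}$. Hence the last term tends to zero, and (9) applies. For $k>i$, the function $\overline F_k$ is continuous and positive, so $\int^\infty dF_k/\overline F_k=\infty$. On the other hand, $\int D_k\,dF_k<\infty$ by (8) and (9). Hence $D_k(b)\overline F_k(b)\to0$ along a sequence $b\to\infty$. In both cases
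$$\mathbb E\,d_k(S_k)\le\kappa\,\mathbb E D_k(S_k).$$
We multiply by $\lambda_k/\lambda$, sum over $k$ and use (9). This shows that the step does not increase $\overline T^{DPS}$. ∎

## 4 Examples

The first example shows that the ordering of the means cannot replace conditions (L) and (H).

**Proposition 11.** *There are two hyperexponential classes with $\mathbb ES_1<\mathbb ES_2$ for which $\overline T^{DPS}(2,1)>\overline T^{DPS}(1,1)$.*

*Proof.* First let each class have arrival rate $2\varepsilon$, and let its size distribution be the equal mixture of exponentials with rates $\mu\ne\mu'$. Apply (5) to the four exponential subclasses, with $g_1+g_2=1$. Up to terms independent of the weights,
$$\overline T^{DPS}=\frac\varepsilon4\Bigl(\frac1\mu+\frac1{\mu'}\Bigr)\Bigl[\frac1{\mu g_1+\mu'g_2}+\frac1{\mu'g_1+\mu g_2}\Bigr]+O(\varepsilon^2).$$
The bracket is strictly convex in $g_1$ and symmetric about $1/2$. This gives the strict inequality for small $\varepsilon$. By continuity it remains true when the class 1 sizes are multiplied by a constant slightly below one. ∎

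The second example shows that the IMRL assumption cannot be omitted from condition (H) or from Theorem 4(b). In particular, a class can benefit when the weight of another class is increased.

**Proposition 12.** *There is a stable system with three classes that satisfies (H), except for the IMRL assumption, and in which halving $g_3$ strictly increases both $\overline T_1$ and $\overline T^{DPS}$.*

*Proof.* Let $Z$ equal $1$ or $2$ with equal probabilities, and let $\xi(\kappa)$ denote independent exponential variables with rate $\kappa$. For small $\varepsilon,\eta>0$ put $\kappa_1=\eta^{-1/2}$ and $\kappa_2=\eta^{1/2}$. For $L\in\{1/4,1/2\}$ consider the following system.

| $k$ | $\lambda_k$ | $S_k$ | $g_k$ |
|---|---|---|---|
| 1 | $\eta^{-1/2}$ | $\min(\eta/2,\ \xi(\kappa_1))$ | $\eta$ |
| 2 | $2\varepsilon$ | $\min(Z+\xi(\kappa_1-\kappa_2),\ \xi(\kappa_2))$ | $1$ |
| 3 | $\eta^2$ | $1/\eta+\xi(\kappa_2)$ | $1/(\eta L)$ |

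The tails satisfy the monotonicity requirements in (H). Let $\eta\to0$ with $\varepsilon$ fixed. Then $p$ converges in $L^1$ to $p_0=\varepsilon(\mathbf 1_{[0,1)}+\mathbf 1_{[0,2)})$. Hence $C$ converges in total variation to the corresponding measure $C_0$, with density $c_0$ and odd primitive $H_0$. Also,
$$\sigma\to\varepsilon(\Delta_1+\Delta_2)+L^{-2}\Delta_L\quad\text{uniformly.}$$
By (6), the limit of $\overline T_1$ is a constant independent of $L$ plus $(H_0*L^{-2}\Delta_L)(1/2)$. The quantity $\overline T^{DPS}$ has the same limit, because $\lambda_1\to\infty$ while $\lambda_2\overline T_2$ and $\lambda_3\overline T_3$ stay bounded.

Uniformly for $0<t<1$,
$$c_0(t)=(p_0+p_0*p_0+p_0*\check p_0)(t)+O(\varepsilon^3)=2\varepsilon+4\varepsilon^2t+\varepsilon^2(5-3t)+O(\varepsilon^3).$$
The probability density $L^{-2}\Delta_L$ has variance $L^2/6$. So
$$(H_0*L^{-2}\Delta_L)(1/2)=H_0(1/2)+\varepsilon^2L^2/12+O(\varepsilon^3).$$
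Choose $\varepsilon$ small, and then $\eta$ small. Both sojourn times are then larger for $L=1/2$ than for $L=1/4$. ∎

## 5 Conclusion

For Poisson arrivals and any load below one, the monotonicity of DPS in the weights holds for arbitrary job sizes with finite means when it is expressed through unfinished work. It carries over to the expected sojourn time of the system under condition (L) or (H). For IMRL sizes it also holds for each class and each job size separately.

The examples show that the sojourn time statements cannot hold for all distributions with ordered means. The weights in Proposition 12 increase with the class index. We do not know whether the IMRL assumption can be omitted from (H) when both weight vectors are nonincreasing.

## 6 Appendix

**Lemma 7.** *The function $H(t)/t$ is nonincreasing on $(0,\infty)$.*

*Proof.* We must show that $H(t)\ge tc(t)$. We use only the properties in Lemma 6(a), which are preserved when we rescale the argument or multiply $U$ by a constant. So we may take $t=1$. If $u(1)=0$, then $c(1)=0$ and there is nothing to prove. Otherwise we normalize $u(1)=1$. Put
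$$q(y)=\min\Bigl(1,\frac{u(y)}y\Bigr),\qquad w(x)=1-q(1+x).$$
The function $q$ equals $1$ on $(0,1]$ and decreases to zero. The function $w$ is nonnegative and nondecreasing. Write $U=U_1+U_2$, where $U_2$ has density $yq(y)$. Then $U_1$ is a nonnegative measure on $[0,1]$; let $m$ be its mass. Define
$$\tilde c(v)=\int_0^\infty x(x+v)\,q(x)q(x+v)\,dx .$$
Expanding $H(1)=\frac12(U\otimes U)\{|x-y|\le1\}$ and $c(1)=\int u(1+x)\,U(dx)$, we get
$$H(1)-c(1)=I_1+I_2,$$
where
$$I_1=\frac{m^2}2+\int\bigl(U_2[0,1+x]-(1+x)q(1+x)\bigr)\,U_1(dx),\qquad I_2=\int_0^1\tilde c(v)\,dv-\tilde c(1).$$

*Bound for $I_1$.* We have $U_2[0,1+x]\ge\frac12+xq(1+x)$, so the integrand is at least $w(x)-\frac12$. Since $m^2-m\ge-\frac14$, it follows that $I_1\ge-\frac18+\int w\,dU_1$.

Let $0\le x\le1$, $z=1-x$ and $r_1=r(1)=1/W(1)\le1$. Concavity of $\log W$ gives
$$W(1)-W(x)\ge\frac{1-e^{-r_1z}}{r_1}\ge1-e^{-z}.$$
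As $U_2(x,1]=z-z^2/2$, we obtain
$$U_1(x,1]\ge1-e^{-z}-z+\frac{z^2}2\ge\frac{z^3}6-\frac{z^4}{24}\ge\frac{z^3}8 .$$
Since $w$ is nonnegative and nondecreasing, this yields
$$I_1\ge-\frac18+\frac38\int_0^1(1-x)^2w(x)\,dx. \tag{11}$$

*Bound for $I_2$.* For $0\le v\le1$ put
$$B(v)=\int_0^\infty x(x+v)\bigl(q(x)-q(x+v)\bigr)^2dx .$$
Expanding the square and using $q=1$ on $(0,1]$, we find
$$\tilde c(v)=\int_0^\infty y^2q(y)^2dy+\frac{v^3}{12}-\frac{B(v)}2 .$$
Hence
$$I_2=-\frac1{16}+\frac12\Bigl(B(1)-\int_0^1B(v)\,dv\Bigr).$$

The function $q$ is the tail of a probability measure $\gamma$ on $(1,\infty)$. So $B(v)=\iint B_{ab}(v)\,\gamma(da)\gamma(db)$, where $B_{ab}$ is symmetric in $a,b$, and for $a\le b$
$$B_{ab}(v)=\mathbf 1_{\{v>b-a\}}\int_{b-v}^ax(x+v)\,dx,\qquad B_{ab}'(v)=\frac{a^2+b^2-v^2}2\,\mathbf 1_{\{v>b-a\}} .$$
The function $(v-\frac9{20})(a^2+b^2-v^2)$ changes sign once on $[0,1]$, from negative to positive. Its integral over $[0,1]$ is $(a^2+b^2-2)/20\ge0$. So its integral over every interval $[s,1]$, $0\le s\le1$, is nonnegative. Therefore
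$$B_{ab}(1)-\int_0^1B_{ab}(v)\,dv=\int_0^1vB_{ab}'(v)\,dv\ge\frac9{20}B_{ab}(1),$$
and $I_2\ge-\frac1{16}+\frac9{40}B(1)$.

To bound $B(1)$, split its integral into unit intervals. For $0<x<1$ we have $\sum_{n\ge1}\frac1{(x+n)(x+n+1)}=\frac1{x+1}$. So the Cauchy–Schwarz inequality gives
$$\sum_{n\ge1}(x+n)(x+n+1)\bigl(q(x+n)-q(x+n+1)\bigr)^2\ge(x+1)\bigl(1-w(x)\bigr)^2 .$$
The term with $n=0$ equals $x(x+1)w(x)^2$. Put $s(x)=(1+x)w(x)$. The sum of these two expressions is $x+(1-s(x))^2$, and hence
$$I_2\ge-\frac1{16}+\frac9{80}+\frac9{40}\int_0^1\bigl(1-s(x)\bigr)^2dx. \tag{12}$$

*Sum of the bounds.* Let $h(x)=(1-x)^2/(1+x)$. Adding (11) and (12), and minimizing the integrand over $s$, we get
$$\frac{40}3(I_1+I_2)\ge-1+\int_0^1\bigl[3(1-s)^2+5hs\bigr]dx\ge-1+\int_0^1\Bigl[5h-\frac{25}{12}h^2\Bigr]dx .$$
Finally,
$$\int_0^1h\,dx=4\ln2-\frac52>0.272,\qquad\int_0^1h^2dx=\frac{67}3-32\ln2<0.153 .$$
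So the right side exceeds $-1+1.36-0.32>0$. ∎

**Lemma 8.** *The measure $\nu=U*\check U*\check U$ has a nonincreasing density on $(0,\infty)$.*

*Proof.* It is enough to show that $\int\Theta'\,d\nu\ge0$ for every smooth $\Theta\ge0$ with compact support in $(0,\infty)$. Put $A=\Theta*U*U$. This function is smooth and nonnegative, it vanishes near zero, and $A$ and $A'$ are integrable. Since $u=rW$,
$$\int\Theta'\,d\nu=\int_0^\infty uA'\,dy=\int_0^\infty r\,(WA)'\,dy-\int_0^\infty r^2WA\,dy .$$
By Lemma 6(a), $r$ decreases to zero. Let $\gamma=-dr$, a nonnegative measure. Then
$$r(y)=\gamma(y,\infty),\qquad r(y)^2\le\int_{(y,\infty)}2r(z-)\,\gamma(dz).$$
By Fubini's theorem,
$$\int\Theta'\,d\nu\ge\int\Bigl[W(z)A(z)-2r(z-)\int_0^zWA\,dy\Bigr]\gamma(dz).$$

Fix $z>0$ and put $a=r(z-)$. For $0\le y<z$ we have $r(y)\ge a$, so $W(y)\le W(z)e^{-a(z-y)}$. The bracket is therefore at least $W(z)$ times
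$$A(z)-2a\int_0^ze^{-a(z-y)}A(y)\,dy. \tag{13}$$
Let $P(dy)=U(dy)-aW(y)\,dy$. This measure is nonnegative on $[0,z]$, again because $r\ge a$ on $[0,z)$. With $\delta_0$ the unit atom at zero, we have the following identity of measures on $[0,\infty)$:
$$\bigl(\delta_0-2ae^{-ay}dy\bigr)*U*U=\bigl(\delta_0+a\sinh(ay)\,dy\bigr)*P*P .$$
To verify it, let $\tilde U(s)$ be the Laplace transform of $U$. The transform of $P$ is $\frac{s-a}s\tilde U(s)$, and for $s>a$ both sides have the transform $\frac{s-a}{s+a}\tilde U(s)^2$.

The right side of the identity is a nonnegative measure on $[0,z]$. Expression (13) is its convolution with $\Theta$ at the point $z$. So (13) is nonnegative, which completes the proof. ∎
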